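# A counting proof of the extreme point characterization for constrained nonstationary Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discounted nonstationary Markov decision process (MDP) with finite state and action spaces, bounded costs, and $K$ side constraints can be written as a countably infinite linear program. Lee, Epelman, Romeijn, and Smith characterized the extreme points of this program. We give a short proof of their full characterization. Freezing a policy after a finite horizon leaves a finite-dimensional space of perturbations. Counting equations and unknowns in this space shows that an extreme point has no more randomizations than binding side constraints. The same count, applied without side constraints, gives the decomposition into deterministic policies on which the rest of the characterization depends. The only outside result needed for the characterization is Minkowski's theorem on finite-dimensional compact convex sets.

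## 1 Introduction

In a constrained MDP, one expected cost is minimized while $K$ others are kept below given bounds. Such bounds can force an optimal policy to randomize. For finite stationary models, the amount of randomization is controlled by counting the positive variables in a basic solution of a linear program (LP) [11, 16]. When the data vary over an infinite horizon, the LP has countably many variables and equations, and the usual correspondence between extreme points and basic solutions is no longer automatic [8].

Lee, Epelman, Romeijn, and Smith [12, 13] characterized the extreme points for discounted nonstationary models with finite state and action spaces and bounded costs. They showed that a feasible policy is extreme exactly when two conditions hold. First, it uses $M\le K$ actions beyond those of a deterministic policy, and at least $M$ side constraints are binding. Second, its representations as a mixture of deterministic policies form an extreme set of a certain finite LP. This is Corollary 6.3 of the report [12], whose numbering we use. The proof there builds special convex representations by two inductions, one for finite and one for infinite randomization, and analyzes them through two auxiliary LPs. It also imports a splitting theorem of Feinberg and Shwartz [7]; see also [5].

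Several other results are closely related. The unconstrained case is due to Ghate and Smith [9], and the existence of $K$-randomized optimal policies for countable state spaces to Feinberg and Shwartz [7]. Dubins' theorem [3], which has a short proof in [10], writes an extreme point as a mixture of at most $K+1$ deterministic policies. That alone does not bound $M$, because a mixture of two deterministic policies can randomize in every period. The closest recent work is by López-Caro, Jonsson, and Calvo-Fullana [14], who treat the much more general nonstationary Borel model. They bound the randomization by the number of binding constraints and give a rank criterion for extremality. As outlined in their introduction, they apply a Dubins-type decomposition, construct local perturbations of the policy, and show that different randomizations contribute independently to the dimension of a minimal face.

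This paper proves the whole characterization of [12] from one dimension count. We take the entries of a perturbation in the first $T$ periods as unknowns and let the given policy determine all later entries. No individual perturbation has to be constructed, and no linear or affine independence has to be checked. Finite and infinite randomization are handled together, and the splitting theorem becomes a consequence of the count.

The ingredients have precedents. The count is the classical one for basic solutions [11, 16], and policies that are randomized over a finite horizon and then follow a fixed tail appear in [6, 7]. Perturbations are propagated through the dynamics in [9, 12, 14]. Perturbations bounded by a multiple of an occupancy measure are used to describe faces in [4], and Minkowski's theorem is applied to a finite-dimensional face in [10]. Our last step, the passage to the finite LP, is the short argument from the proof of Theorem 6.2 in [12]. The contribution here is the way these ideas are combined into a shorter proof. We do not revisit the duality results of [12].

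## 2 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, $\beta$ an initial distribution, and $\alpha\in(0,1)$ a discount factor. In period $n=1,2,\ldots$, the transition probabilities are $p_n(s'|s,a)$. The costs $c_n(s,a)$ and $d_n^k(s,a)$, $k=1,\ldots,K$, are nonnegative and uniformly bounded. We allow $K=0$.

A *node* is a pair $v=(n,s)$, and a *hyperarc* is a pair $(v,a)$. For a real array $z$ indexed by hyperarcs, write $z(v,a)=z_n(s,a)$ and

$$
\operatorname{out}_z(v)=\sum_{a}z_n(s,a),\qquad
\operatorname{in}_z(v)=\sum_{s',a}p_{n-1}(s|s',a)\,z_{n-1}(s',a),
$$

with $\operatorname{in}_z(v)=0$ when $n=1$. On bounded arrays, define the linear functionals

$$
f(z)=\sum_{n,s,a}\alpha^{n-1}c_n(s,a)z_n(s,a),\qquad
D^k(z)=\sum_{n,s,a}\alpha^{n-1}d_n^k(s,a)z_n(s,a).
$$

The LP formulation of the constrained MDP [2, 12], denoted (P), minimizes $f(x)$ over $x\ge0$ subject to

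$$
\operatorname{out}_x(v)-\operatorname{in}_x(v)=
\begin{cases}\beta(s)&\text{if } n=1,\\ 0&\text{if } n\ge 2,\end{cases}
\qquad\text{for all } v=(n,s), \tag{1}
$$

$$
D^k(x)\le V_k\qquad\text{for } k=1,\ldots,K. \tag{2}
$$

A *flow* is a nonnegative solution of (1). Let $\mathcal X$ be the set of flows and $\mathcal P\subseteq\mathcal X$ the feasible region of (P). The entries of a flow sum to one in each period, so they lie in $[0,1]$. They are the state-action probabilities of a Markov policy. As in [12], we identify a policy with its flow, thereby ignoring its choices at nodes it never reaches.

For a flow $x$, let $B_x(v)=\{a: x(v,a)>0\}$, and call $v$ *visited* if $B_x(v)\neq\emptyset$. Define

$$
M_T(x)=\sum_{\substack{v=(n,s)\text{ visited}\\ n\le T}}\bigl(|B_x(v)|-1\bigr),
\qquad M(x)=\lim_{T\to\infty}M_T(x)\in\{0,1,\ldots,\infty\}.
$$

The flow is *exactly $M$-randomized* if $M(x)=M$, *$K$-randomized* if $M(x)\le K$, and *deterministic* if $M(x)=0$. For $x\in\mathcal P$, let $I(x)=\{k: D^k(x)=V_k\}$ be the set of binding constraints.

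The following standard fact is used only for Corollary 4.2.

**Theorem 2.1** ([12, Theorem 2.1]) *If $\mathcal P\ne\emptyset$, then some extreme point of $\mathcal P$ is optimal for (P).*

**Proof:** The cube of arrays with entries in $[0,1]$ is compact in the product topology. The series defining $f$ and $D^k$ converge uniformly on it, so these functions are continuous there. Each equation in (1) has finitely many terms. Hence $\mathcal P$ is compact and convex. By Bauer's principle [1], a continuous affine function on a nonempty compact convex subset of a locally convex Hausdorff space attains its minimum at an extreme point. □

## 3 Freezing the Policy after a Finite Horizon

Fix a flow $x$ and an integer $T\ge1$. Set $\pi(a|v)=x(v,a)/\operatorname{out}_x(v)$ at visited nodes and $\pi(a|v)=0$ at all other nodes. By (1),

$$
x(v,a)=\pi(a|v)\operatorname{in}_x(v)\qquad\text{for } v \text{ in periods } n\ge2. \tag{3}
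$$

Let $H_T(x)$ be the linear space of real arrays $h$ such that

$$
h(v,a)=0\qquad\text{if } v \text{ is in a period } n\le T \text{ and } x(v,a)=0, \tag{4}
$$

$$
h(v,a)=\pi(a|v)\operatorname{in}_h(v)\qquad\text{if } v \text{ is in a period } n>T. \tag{5}
$$

Thus $h$ is arbitrary on the support of $x$ through period $T$, and follows the policy $\pi$ afterwards.

**Lemma 3.1** *Let $R$ be the set of visited nodes in periods $1,\ldots,T$. Then:*

*(a) $\dim H_T(x)=|R|+M_T(x)$.*

*(b) Each $h\in H_T(x)$ satisfies $|h|\le\gamma x$ entrywise for some $\gamma>0$.*

*(c) Each $h\in H_T(x)$ satisfies $\operatorname{out}_h(v)=\operatorname{in}_h(v)$ at every node $v\notin R$.*

**Proof:** (a) In periods $1,\ldots,T$, the flow $x$ is positive on exactly $|R|+M_T(x)$ hyperarcs. The entries of $h$ on these hyperarcs can be chosen freely. Then (4) and (5) determine all other entries, one period at a time.

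(b) Choose $\gamma$ so that the bound holds on those finitely many hyperarcs. By (4), it holds through period $T$. If it holds in period $n-1\ge T$, then for $v$ in period $n$, (5) and (3) give

$$
|h(v,a)|\le\gamma\,\pi(a|v)\operatorname{in}_x(v)=\gamma\,x(v,a).
$$

(c) At a visited node after period $T$, sum (5) over $a$. At an unvisited node, $\operatorname{out}_x(v)=\operatorname{in}_x(v)=0$, so $\operatorname{out}_h(v)=\operatorname{in}_h(v)=0$ by (b). □

## 4 Necessary Conditions for an Extreme Point

The next theorem contains both Theorem 5.1 and Theorem 5.3 of [12].

**Theorem 4.1** *Every extreme point $x$ of $\mathcal P$ satisfies $M(x)\le|I(x)|\le K$.*

**Proof:** Fix $T$, and let $R$ be as in Lemma 3.1. Consider the $|R|+|I(x)|$ homogeneous linear equations

$$
\operatorname{out}_h(v)=\operatorname{in}_h(v)\quad(v\in R),\qquad D^k(h)=0\quad(k\in I(x)) \tag{6}
$$

in the unknown $h\in H_T(x)$. They are well defined because $h$ is bounded, by Lemma 3.1(b).

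Let $h$ be a solution. By (6) and Lemma 3.1(c), both arrays $x\pm\varepsilon h$ satisfy (1). By Lemma 3.1(b), they are nonnegative for small $\varepsilon>0$. They satisfy the binding constraints with equality, and they satisfy the finitely many other constraints in (2) for small $\varepsilon$. Thus $x\pm\varepsilon h\in\mathcal P$ for some $\varepsilon>0$. Since $x$ is extreme, $h=0$.

A homogeneous system with only the zero solution has at least as many equations as unknowns. Lemma 3.1(a) therefore gives

$$
|R|+M_T(x)\le|R|+|I(x)|.
$$

Cancel $|R|$ and let $T\to\infty$. □

Combining Theorems 2.1 and 4.1 recovers the existence result of [7, 12] for this model.

**Corollary 4.2** *If (P) is feasible, it has a $K$-randomized optimal solution.*

## 5 A Necessary and Sufficient Condition for an Extreme Point

Let $x\in\mathcal P$ satisfy $M(x)<\infty$. The flows of the *submodel defined by $x$* form the convex set

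$$
\mathcal X_x=\{z\in\mathcal X: z(v,a)=0\text{ whenever }x(v,a)=0\}.
$$

Because flows are nonnegative,

$$
z,w\in\mathcal X,\quad 0<\theta<1,\quad \theta z+(1-\theta)w\in\mathcal X_x
\quad\Longrightarrow\quad z,w\in\mathcal X_x. \tag{7}
$$

A deterministic flow in $\mathcal X_x$ is determined, through (1), by a choice of one action from $B_x(v)$ at each node visited by $x$. Only finitely many nodes offer more than one choice, so there are finitely many such flows. List them as $x^1,\ldots,x^N$. Repetitions in the list would not affect any argument below.

We use Minkowski's theorem: *a compact convex subset of a finite-dimensional real vector space is the convex hull of its extreme points* [15, Corollary 18.5.1].

**Lemma 5.1** *If $T$ satisfies $M_T(x)=M(x)$, then $\mathcal X_x\subseteq H_T(x)$. Moreover, $\mathcal X_x=\operatorname{conv}\{x^1,\ldots,x^N\}$.*

**Proof:** Take such a $T$, which exists because $M(x)<\infty$, and let $z\in\mathcal X_x$. If $x(v,a)=0$, then $z(v,a)=\pi(a|v)=0$, so $z$ satisfies (4) or (5) at that hyperarc. If $x(v,a)>0$ and $v$ lies after period $T$, then $B_x(v)=\{a\}$ and $\pi(a|v)=1$, so (5) is just (1) for $z$. Hence $\mathcal X_x\subseteq H_T(x)$.

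Within this finite-dimensional space, $\mathcal X_x$ is defined by linear equations and weak inequalities, and its entries lie in $[0,1]$. It is therefore compact, and so it is the convex hull of its extreme points. By (7), these are extreme points of $\mathcal X$. By Theorem 4.1 with $K=0$, they are deterministic, and hence they are among $x^1,\ldots,x^N$. The reverse inclusion holds because $\mathcal X_x$ is convex. □

Let $D$ be the $K\times N$ matrix with entries $D^k(x^i)$, and let $V=(V_1,\ldots,V_K)^{\mathsf T}$. The finite LP called (G) in [12] has feasible region

$$
\mathcal G=\bigl\{(\nu,t)\in\mathbb R_+^N\times\mathbb R_+^K:\ D\nu+t=V,\ \mathbf 1^{\mathsf T}\nu=1\bigr\}.
$$

The representations of $x$, together with their slack vector, form the convex set

$$
\tilde\Lambda(x)=\Bigl\{(\nu,t)\in\mathcal G:\ \sum_{i=1}^N\nu_ix^i=x\Bigr\}.
$$

A convex subset $E$ of $\mathcal G$ is *extreme* if $g,g'\in\mathcal G$, $0<\theta<1$, and $\theta g+(1-\theta)g'\in E$ imply $g,g'\in E$. We can now prove the main theorem.

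**Theorem 5.2** ([12, Corollary 6.3]) *A point $x\in\mathcal P$ is an extreme point of $\mathcal P$ if and only if both of the following hold:*

*(i) $x$ is exactly $M$-randomized for some $M\le K$, and at least $M$ of the constraints (2) are binding at $x$;*

*(ii) $\tilde\Lambda(x)$ is an extreme set of $\mathcal G$.*

**Proof:** Condition (i) is necessary by Theorem 4.1, and it implies $M(x)<\infty$. It therefore suffices to show that, when $M(x)<\infty$, the point $x$ is extreme if and only if (ii) holds.

By Lemma 5.1, the linear map $\Phi(\nu,t)=\sum_i\nu_ix^i$ sends $\mathcal G$ onto $\mathcal P\cap\mathcal X_x$. By definition, $\tilde\Lambda(x)=\{g\in\mathcal G:\Phi(g)=x\}$.

Suppose $x$ is extreme, and let $\theta g+(1-\theta)g'\in\tilde\Lambda(x)$ with $g,g'\in\mathcal G$ and $0<\theta<1$. Then $x=\theta\Phi(g)+(1-\theta)\Phi(g')$, so $\Phi(g)=\Phi(g')=x$. Thus $g,g'\in\tilde\Lambda(x)$, which proves (ii).

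Conversely, suppose (ii) holds, and let $x=\theta z+(1-\theta)w$ with $z,w\in\mathcal P$ and $0<\theta<1$. By (7), $z,w\in\mathcal P\cap\mathcal X_x$, so $z=\Phi(g)$ and $w=\Phi(g')$ for some $g,g'\in\mathcal G$. Then $\theta g+(1-\theta)g'\in\tilde\Lambda(x)$. By (ii), $g,g'\in\tilde\Lambda(x)$, and hence $z=w=x$. □

The system (6) also gives a test that avoids listing deterministic policies. It is the analogue of the basic solution test for finite LPs. A rank criterion of this kind, for Borel models, is given in [14].

**Corollary 5.3** *Let $x\in\mathcal P$ and $T$ satisfy $M_T(x)=M(x)<\infty$. Then $x$ is an extreme point of $\mathcal P$ if and only if (6) has only the zero solution in $H_T(x)$.*

**Proof:** Necessity was shown in the proof of Theorem 4.1. If $x$ is not extreme, then $x\pm h\in\mathcal P$ for some $h\ne0$. By (7) and Lemma 5.1, both $x$ and $x+h$ lie in $H_T(x)$, and so does $h$. Subtracting the equations (1) for $x$ from those for $x+h$ gives $\operatorname{out}_h=\operatorname{in}_h$. For $k\in I(x)$, the inequalities $V_k\pm D^k(h)\le V_k$ give $D^k(h)=0$. Thus $h$ is a nonzero solution of (6). □

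**Example 1** Take one state $s$, two actions $a$ and $b$, and $K=1$. Suppose $x\in\mathcal P$ randomizes only in period $m$ and the constraint is binding, so that condition (i) holds. With $T=m$, the balance equations in (6) force $h$ to vanish outside period $m$, with $h_m(s,a)=-h_m(s,b)=\eta$ for some real $\eta$. The remaining equation is

$$
\alpha^{m-1}\bigl(d_m^1(s,a)-d_m^1(s,b)\bigr)\,\eta=0.
$$

Hence $x$ is extreme exactly when $d_m^1(s,a)\ne d_m^1(s,b)$. In particular, condition (ii) cannot be dropped from Theorem 5.2.
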